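# The worst-case generalization error of overparameterized Leaky ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the largest generalization error that gradient descent can produce in a sufficiently wide Leaky ReLU network of fixed depth when the labels are bounded. For $n$ samples with separation $\delta$, training time $\tau$, and inputs with a constant coordinate, it is
$$\min\Big\{\tau,\ \frac1{\Delta\delta},\ \frac n{\Delta^2}\Big\},\qquad \Delta=\frac{(1-\alpha)^2}{2(1+\alpha^2)},$$
where $\alpha$ is the Leaky ReLU parameter. The lower bound holds for noiseless halfspace labels, and an error of this size can occur on a fifth of all test inputs. Consequently, the growth with the number of epochs in the bound of Guo, Li and Lerman (2024) cannot be removed. For arbitrary unit inputs and one hidden layer, the absolute value is the only Leaky ReLU whose worst-case error stays bounded as training continues.

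## 1 INTRODUCTION

Guo et al. (2024) studied how the Leaky ReLU parameter $\alpha$ affects overparameterized neural networks (NNs). Their generalization bound for regression allows any input distribution and any bounded target. It grows with the number of epochs and eventually becomes a power of the sample size, although the zero predictor has error at most one. They list the size of this bound and the absence of lower bounds among the limitations of their work. This paper asks how far the bound can be improved.

Two lines of research bear on the question. The first proves upper bounds through the neural tangent kernel (NTK) of Jacot et al. (2018). Allen-Zhu et al. (2019) proved convergence of training, and Cao and Gu (2020) bounded the classification error. Zhou et al. (2026) obtained optimal regression rates for deep ReLU networks under regularity conditions on the target and the kernel spectrum. Terjék and González-Sánchez (2025) showed that the quantity $\Delta$ governs the conditioning of the NTK.

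The second line concerns overfitting. With noisy labels in fixed dimension, interpolation with the Laplace kernel or the ReLU NTK has error bounded below by a constant (Rakhlin and Zhai, 2019; Haas et al., 2023). Barzilai and Shamir (2024) gave upper bounds in terms of the kernel spectrum, and Cheng et al. (2024) observed diverging errors for a shallow NTK in experiments. Kernel interpolation is known to be stable for well-spread points (De Marchi and Schaback, 2010). Distribution-free lower bounds are known for linear least squares (Vaškevičius and Zhivotovskiy, 2023). None of these works determines the worst case over distributions for a trained network.

Our contributions are the following.

1. We construct noiseless halfspace problems on which the generalization error grows linearly with the training time, until it reaches order $n/\Delta^2$.
2. We prove matching upper bounds at every training time $\tau\ge1$, including the dependence on $\alpha$ and $\delta$.
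3. We show that for one hidden layer and unrestricted inputs, $\alpha=-1$ differs qualitatively from every other slope.

Section 2 fixes the setting, §3 states the theorems, §4 explains the proofs, and §5 discusses limitations. Complete proofs are in the appendix.

## 2 PROBLEM SETUP

We use the model of Guo et al. (2024) with scalar output. For $\alpha<1$, let $\tilde\sigma_\alpha(u)=\max(u,\alpha u)/\sqrt{1+\alpha^2}$. For a unit vector $x\in\mathbb R^p$, set
$$h_0=Ax,\qquad h_l=\tilde\sigma_\alpha(W_lh_{l-1})\quad(1\le l\le L),\qquad \mathcal N(x;W)=Bh_L .$$
All layers have width $m$. The entries of $A$, $W_l^{(0)}$ and $B$ are independent centered Gaussians with variances $1/m$, $2/m$ and $1$.

The inputs $x_1,\dots,x_n$, $n\ge2$, are i.i.d. from a distribution $\mathcal D$ on the unit sphere, and $y_i=F(x_i)$ with $|F|\le1$. Gradient descent (GD) with learning rate $\eta$ is applied to $\sum_i(y_i-\mathcal N(x_i;W))^2$, with $A$ and $B$ fixed. The generalization error is
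$$R(W)=\mathbb E_{x\sim\mathcal D}(\mathcal N(x;W)-F(x))^2 .$$

We write $\Delta=(1-\alpha)^2/(2(1+\alpha^2))\in(0,1]$. It equals $1/2$ for ReLU and equals $1$ only for $\alpha=-1$. The *training time* after $t$ epochs is $\tau=\eta mt$.

The sample is *$\delta$-separated* if $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$. We allow $0\le\delta\le1$; the value $\delta=0$ imposes no condition, and then $1/\delta=\infty$. We call $\mathcal D$ *anchored* if one fixed coordinate of $x$ always equals $1/\sqrt2$. This is the normalization of Allen-Zhu et al. (2019). For anchored data, our separation condition is Assumption 2.1 of Guo et al.

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $L$. They never depend on $p$.

**Assumption 2.1.** $\eta\le1/(2nLm)$, $\tau\ge1$, and $m\ge Ct^{100}$.

The first two conditions imply $t\ge n$. The exponent $100$ is not optimized.

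## 3 MAIN RESULTS

Assumption 2.1 holds throughout, and probabilities refer to the sample and the initialization. Put
$$\Psi=\min\Big\{\tau,\frac1{\Delta\delta}\Big\},\qquad \Phi=\min\Big\{\tau,\frac1{\Delta\delta},\frac n{\Delta^2}\Big\}.$$

**Theorem 3.1 (Lower bound).** Let $n\ge C$ and $\delta\le\Delta/4$. There are an anchored distribution and a halfspace target $F(x)=\operatorname{sign}\langle x,e_*\rangle$ such that, with probability at least $0.9$, the sample is $\delta$-separated and
$$R(W^{(t)})\ge c\,\Phi .$$
If $\delta=0$, one can take $p=5$. If $\Phi\ge C$, there is also such a distribution, in a higher dimension, for which the squared error is at least $c\,\Phi$ on a set of $\mathcal D$-measure at least $1/5$.

**Theorem 3.2 (Upper bound).** For every $\mathcal D$ and $F$, each of the following statements holds with probability at least $0.9$.

(a) If the sample is $\delta$-separated, then $R(W^{(t)})\le C\Psi\ln^7n$.

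(b) Suppose $\mathcal D$ is anchored. If the sample is $\delta$-separated, then $R(W^{(t)})\le C\Phi\ln^7n$.

(c) Suppose $L\ge2$ or $\alpha=-1$. Then the conclusion of (b) holds without anchoring, with $C$ depending also on $\alpha$.

The case left out of (c) is a true exception.

**Theorem 3.3 (One hidden layer).** Let $L=1$, $\alpha\ne-1$, $n\ge C_\alpha$ and $\delta\le\Delta/4$. There are a distribution and a halfspace target such that, with probability at least $0.9$, the sample is $\delta$-separated and $R(W^{(t)})\ge c_\alpha\Psi$. If $\delta=0$, one can take $p=2$.

Taking $\delta=0$ in the last two theorems gives the following.

**Corollary 3.4.** For $L=1$ and a fixed, sufficiently large $n$, the worst-case generalization error is bounded in $\tau$ if and only if $\alpha=-1$.

We now compare with Theorem 3.4 of Guo et al., whose learning rate gives $\tau\asymp t/n$.

*Growth in $t$.* Their bound contains the term $t\sqrt{\ln m}/n$. Take $t\asymp n^{1+\theta}$ and $\delta=n^{-\theta}$ with $0<\theta<1$. Their width is $m\asymp n^{10}\delta^{-4}(n\delta)^{2\nu}$ with a free exponent $\nu>0$, so it satisfies Assumption 2.1 for large $\nu$. Their other terms are then at most logarithmic, when the training term is divided by $n$ as in their Lemma 4.3. Theorem 3.1 gives $R\gtrsim t/n$, so their bound is sharp here up to a logarithm.

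*Late epochs.* Their growing term levels off at $\sqrt{n/\delta}$, up to the factor $(n\delta)^\nu$ and logarithms. This is the geometric mean of $n$ and $1/\delta$. At our widths and for fixed $\alpha$, the true level is the smaller of the two, except in the case of Theorem 3.3.

*Choice of $\alpha$.* Their bound favors $\alpha=-1$ only at early epochs. Since $\Phi$ is nonincreasing in $\Delta$, this choice is worst-case optimal for anchored data, up to logarithms, at all times $\tau\ge1$.

## 4 IDEAS OF PROOFS

### 4.1 Proof Sketch

Let $s=\langle x,x'\rangle$ and
$$\rho(s)=(1-\Delta)s+\tfrac{2\Delta}\pi\big(\sqrt{1-s^2}+s\arcsin s\big),\qquad \rho'(s)=1-\Delta+\tfrac{2\Delta}\pi\arcsin s .$$
Write $\rho_l$ for the $l$-th iterate of $\rho$, with $\rho_0(s)=s$. The NTK of the model is
$$K(s)=\sum_{l=1}^L\rho_{l-1}(s)\prod_{j=l}^L\rho'(\rho_{j-1}(s)).\tag{1}$$
Let $\mathbf K=(K(\langle x_i,x_j\rangle))_{i,j}$, $\mathbf k(x)=(K(\langle x,x_i\rangle))_i$ and $f_0=\mathcal N(\cdot\,;W^{(0)})$. With $\bar\eta=\eta m$, the linearized network is
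$$f_t(x)=f_0(x)+\mathbf k(x)^\top\varphi_t(\mathbf K)\big(y_i-f_0(x_i)\big)_i,\qquad \varphi_t(u)=\frac{1-(1-\bar\eta u)^t}u .$$
Since $K(1)=L$, the spectrum of $\mathbf K$ lies in $[0,1/(2\bar\eta)]$. On this interval,
$$\frac1{u+1/\tau}\le\varphi_t(u)\le\min\{\tau,1/u\}.\tag{2}$$

**Lemma 4.1 (Linearization).** Fix the sample and a unit vector $x$. With probability at least $1-m^{-4}$, we have $|\mathcal N(x;W^{(t)})-f_t(x)|\le1$ and $\max_l\|W_l^{(t)}\|_2\le C$.

For the lower bound, we place many pairs of nearly identical inputs with opposite labels on the two sides of one hyperplane. Fitting one pair changes the network far away from that pair. All pairs have the same orientation, so these changes add up. The next lemma quantifies their total size.

**Lemma 4.2 (Slowly fitted labels).** Let $y\in\{\pm1\}^n$, and let $y'$ be obtained by setting some entries of $y$ to zero while keeping at least $n/4$ of them. If $0<\Lambda\le\tau$ and $y'^\top\mathbf Ky'\lesssim n/\Lambda$, then
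$$Z:=y^\top\varphi_t(\mathbf K)y\gtrsim n\Lambda .$$

*Proof.* By (2) and Cauchy–Schwarz, $Z\ge\langle y,y'\rangle^2/\big(y'^\top(\mathbf K+1/\tau)y'\big)\gtrsim n\Lambda$. ∎

Theorem 3.2(a) follows from a norm bound. Parts (b) and (c) cannot be proved this way, because the norm of the fitted function is unbounded as $\delta\to0$ and $\tau\to\infty$. We bound the effect of each label separately instead.

**Lemma 4.3 (Influence of one label).** Let $\varphi(u)=(1-e^{-\tau u})/u$, and let $u_j(x)$ be the $j$-th entry of $\varphi(\mathbf K)\mathbf k(x)$. In the setting of Theorem 3.2(b) or (c), for an independent $x\sim\mathcal D$,
$$\mathbb E\,u_j(x)^2\lesssim\frac{\ln^7n}{\Delta^2n}.$$

### 4.2 Discussion of Innovation

The new ingredients are the aligned-pair construction and an influence bound that is uniform over the training time and explicit in $\Delta$. The latter rests on an algebraic identity for the distance kernel, equation (4) below.

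Several tools are borrowed.

- Testing an equation against its solution times a power of the distance to a point is the weighted positivity method of Mayboroda and Maz'ya (2009).
- Lemma A.2 is a variant of the bound of Ball (1992), combined with a random projection.
- Singularity analysis of the NTK follows Chen and Xu (2021).
- The truncation of the contour integral follows proofs of the Kreiss matrix theorem (LeVeque and Trefethen, 1984).
- Rare inputs with high leverage are a familiar device in lower bounds for least squares.
- Theorem 3.3 uses the fact that the odd part of a shallow bias-free network is linear (see Basri et al., 2019).
- Lemma 4.1 follows the standard perturbation argument of Allen-Zhu et al. (2019).

## 5 DISCUSSION

The overfitting suggested by the bound of Guo et al. does occur, even for noiseless, linearly separable labels. A substantially smaller bound therefore needs an assumption on the distribution or a change to the predictor, such as clipping its output.

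The results have three limitations. First, the logarithmic gap prevents us from distinguishing ReLU from the absolute value when $L\ge2$ or the data are anchored. Second, we do not track the dependence on depth, and the required width is a large polynomial. Third, we treat only full-batch GD.

# Appendix

## A Proofs

Sections A.1 and A.2 set up notation and describe the kernel. Section A.3 proves the lower bounds. Sections A.4–A.7 prove the upper bounds, and §A.8 proves Lemma 4.1.

### A.1 Notation

Given nodes $x_1,\dots,x_N$, possibly repeated, and $z\in\mathbb C^N$, we write, for a function $g$ and a kernel $P$,
$$z(g)=\sum_iz_ig(x_i),\qquad Pz=\sum_iz_iP(\cdot,x_i),\qquad P[z]=\sum_{i,l}\bar z_iz_lP(x_i,x_l).$$
The $j$-th coordinate vector is $\mathbf 1_j$, and $\ell=\sqrt{\ln(N+2)}$.

For kernels, $P\lesssim P'$ means that $CP'-P$ is positive semidefinite (PSD). Products of kernels are pointwise. By Schur's theorem, multiplication by a PSD kernel preserves $\lesssim$. In particular, a coefficientwise inequality between power series in $s$ implies the corresponding kernel inequality.

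The reproducing kernel Hilbert space of $K$ is $H$. We often use that $\langle\phi(x),\phi(x')\rangle\lesssim K$ implies $\|\langle\phi(\cdot),v\rangle\|_H\lesssim\|v\|$.

### A.2 The Kernel

Let $G(s)=2-\sqrt{1-s^2}$. It is even, and its coefficient of $s^{2k}$ is positive and $\asymp(k+1)^{-3/2}$. Call a series $\sum a_ks^k$ *admissible* if there is a polynomial $J$ of one of the types
$$\text{(I) } J=\kappa,\qquad\text{(II) } J=\kappa s^2,\qquad\text{(III) } J=\kappa+\tilde\kappa s,\qquad \kappa,\tilde\kappa>0,$$
such that the coefficients $b_k$ of $JG$ satisfy $a_k\asymp b_k$ and $|a_k-b_k|\lesssim b_k/(k+1)$.

**Lemma A.1.**

(i) Coefficientwise, $K(s)\ge0.4^{L-1}s\rho'(s)$.

(ii) If $L\ge2$ or $\alpha=-1$, then $K$ is admissible, with constants depending on $L$ and $\alpha$.

(iii) $K(s)=K'(0)s+\Delta K_1(2s-1)$, where $K_1$ is admissible of type III with $\kappa=\tilde\kappa$ and constants depending only on $L$.

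(iv) $K'(s)\lesssim1+\Delta(1-s)^{-1/2}$ on $[0,1)$, and $K'(s)\gtrsim1$ on $[1/4,1)$.

*Proof.* (i) The series $\rho$ and $\rho'$ have nonnegative coefficients. For $j\ge2$, we have $\rho_{j-1}(0)\ge2\Delta/\pi$, so $\rho'(\rho_{j-1}(0))\ge1-\Delta+4\Delta^2/\pi^2\ge0.4$. Keep only the term $l=1$ in (1).

(ii) We use Darboux's method in the following form. Suppose $f$ is analytic near every point of the closed unit disc except $\pm1$. Suppose that near $\pm1$ it is a convergent series in $\sqrt{1\mp s}$ with linear coefficient $-\kappa_\pm$. If $J(\pm1)=\kappa_\pm/\sqrt2$, then the coefficients of $f-JG$ are $O(k^{-5/2})$.

Indeed, the square-root terms cancel. After subtracting multiples of $(1\mp s)^{3/2}$, the third derivative is $O(|1-s^2|^{-1/2})$ in the disc. Cauchy's formula then bounds the remaining coefficients by $O(k^{-3})$.

The coefficients of $\rho$ sum to one, and those of degrees $0$ and $2$ are positive. Hence $|\rho(s)|<1$ whenever $|s|\le1$ and $s\ne\pm1$, and $K$ is analytic at those points.

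Near $s=1$, put $u=\sqrt{1-s}$ and $\kappa_0=2\sqrt2\Delta/\pi$. Both $\sqrt{1-\rho}=u+O(u^2)$ and $\rho'=1-\kappa_0u+O(u^2)$ are analytic in $u$. Therefore $\kappa_+=\kappa_0L(L+1)/2$.

If $\Delta=1$, then $K$ is even. We take $J$ of type II for $L=1$ and of type I for $L\ge2$.

If $\Delta<1$, then $\rho(s)=2\Delta-1+O(1+s)$ near $-1$, and $2\Delta-1$ lies inside the disc. Only the factor $\rho'(s)$ in the term $l=1$ contributes to $\kappa_-$, so $|\kappa_-|\le\kappa_0$. For $L\ge2$ we get $|\kappa_-|<\kappa_+$, and $J$ can be chosen of type III.

It remains to check that $a_k>0$ exactly when $b_k>0$. This is clear for $L=1$ and $\Delta=1$. For $L\ge2$, induction shows that $\rho_{L-1}$ dominates a positive multiple of $\rho$ coefficientwise. The last term of (1) thus dominates a positive multiple of $\rho^2$. All even coefficients of $\rho^2$ are positive, and so are the odd ones if $\Delta<1$.

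(iii) As $\bar s$ ranges over the closed unit disc, $s=(1+\bar s)/2$ meets the unit circle only at $1$. For $\Delta\in[0,1]$, the function $K(s)-K'(0)s$ is jointly analytic in $(\Delta,s)$ away from $s=1$, and in $(\Delta,u)$ near $s=1$. It vanishes at $\Delta=0$, so its quotient by $\Delta$ has the same analyticity.

By compactness, Darboux's estimate for $K_1$ is uniform in $\Delta$. Here $\kappa_-=0$, and $\kappa_+>0$ depends only on $L$. By (i), each coefficient of $K_1$ has a positive lower bound independent of $\Delta$. This proves (iii).

(iv) The same analyticity gives the upper bound, and (i) gives the lower bound. ∎

### A.3 Proofs of Theorems 3.1 and 3.3

Let $\mathbf c=\varphi_t(\mathbf K)y$ and $\mu(x)=\mathbf k(x)^\top\mathbf c$. Conditionally on everything except $B$, the variable $f_t(x)$ is Gaussian with mean $\mu(x)$. The density of a Gaussian at distance $v$ from its mean is at most $1/(v\sqrt{2\pi e})$. Together with Lemma 4.1, this gives, for each fixed sample and each $x$,
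$$\mathbb P\Big(|\mathcal N(x;W^{(t)})-F(x)|<10^{-4}|\mu(x)|-2\Big)\le2\cdot10^{-4}.\tag{3}$$
It therefore suffices to make $|\mu|$ large.

**Proof of Theorem 3.1.**

*Part 1: the aligned pairs.* Let $k=\lfloor n/10^6\rfloor$. Choose unit vectors $v_1,\dots,v_k\in\mathbb R^3$ with mutual distances $\gtrsim k^{-1/2}$. Counting points in annuli gives
$$\sum_{I'\ne I}\|v_I-v_{I'}\|^{-1}\lesssim k .$$
Let $e_0,e_*,w_1,\dots,w_{100n^2}$ be orthonormal and orthogonal to $\mathbb R^3$. Put $\varepsilon=(n\Phi)^{-1/2}$ and $a^2=\frac12-\delta^2-\varepsilon^2\ge\frac14$. A *core* point is
$$x=e_0/\sqrt2+av_I+\delta w_V+\varepsilon y\,e_*,$$
where $I$, $V$ and $y\in\{\pm1\}$ are independent and uniform. Its label is $y=\operatorname{sign}\langle x,e_*\rangle$. Both distributions below give the core mass at least $1/2$.

With probability at least $0.99$, all sampled indices $V$ are distinct, and then the sample is $\delta$-separated. We work on this event.

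Let $n_I$ be the number of core samples with index $I$. For each $I$, keep as many pairs of oppositely labeled samples as possible. Let $y'$ equal $y$ on the kept samples and zero elsewhere. The expected number of discarded core samples is at most $\sqrt{nk}\le n/1000$. Hence at least $n/4$ samples are kept with probability at least $0.98$.

Set $s_{II'}=\frac12+a^2\langle v_I,v_{I'}\rangle$. For core samples $i,l$ with indices $I,I'$,
$$\mathbf K_{il}=\bar K_{II'}+D_{II'}y_iy_l+\big(K(1)-K(1-\delta^2)\big)1_{i=l},$$
where $\bar K_{II'}$ and $D_{II'}\ge0$ are the half-sum and half-difference of $K(s_{II'}\pm\varepsilon^2)$. The first term does not contribute to $K[y']$, since $y'$ sums to zero over each index $I$. Lemma A.1(iv) gives
$$D_{II}\lesssim\varepsilon^2+\Delta\varepsilon,\qquad D_{II'}\lesssim\frac{\varepsilon^2}{\|v_I-v_{I'}\|}\ \ (I\ne I'),\qquad K(1)-K(1-\delta^2)\lesssim\delta^2+\Delta\delta .$$
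Also, $\mathbb E\sum_In_I^2\lesssim n$ and $\mathbb E\,n_In_{I'}\le n^2/k^2$ for $I\ne I'$. By Markov's inequality and $\delta\le\Delta$, with probability at least $0.99$,
$$K[y']\lesssim n^2\varepsilon^2+n\Delta\varepsilon+n\Delta\delta\le3n/\Phi .$$
The last step uses $\Phi\le n/\Delta^2$ and $\Phi\le1/(\Delta\delta)$. Lemma 4.2 now gives $Z\gtrsim n\Phi$.

*Part 2: two rare test points.* Give each of $b_\pm=(e_0\pm e_*)/\sqrt2$ mass $1/(200n)$, and give the remaining mass to the core. If $\delta=0$, this distribution lies in $\mathbb R^5$. With probability at least $0.99$, neither $b_+$ nor $b_-$ is sampled. In that case
$$\mu(b_+)-\mu(b_-)=\Big(K\big(\tfrac12+\tfrac\varepsilon{\sqrt2}\big)-K\big(\tfrac12-\tfrac\varepsilon{\sqrt2}\big)\Big)Z\gtrsim\sqrt{n\Phi}.$$
Apply (3) at whichever of the two points has the larger $|\mu|$. For $n\ge C$, the squared error there is $\gtrsim n\Phi$, so $R(W^{(t)})\gtrsim\Phi$.

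*Part 3: a constant fraction of test points.* Now give mass $1/2$ to the core and mass $1/2$ to the *cloud*
$$x=e_0/\sqrt2+\sqrt{\tfrac12-\beta^2}\,w_V+\beta y\,e_*,\qquad\beta=\gamma/\sqrt n,$$
where $V$ and $y$ are uniform and $\gamma$ is a small constant.

Deleting the $w$-components of the samples leaves their mutual inner products unchanged. It lowers the squared norms of the cloud samples to at most $3/4$. Applying $K$ entrywise to the new Gram matrix gives a PSD matrix. Hence, using (2),
$$\sum_{\rm cloud}\mathbf c_i^2\lesssim K[\mathbf c]\le Z .$$

Let $b_\pm$ be the cloud points with $y=\pm1$ and an unsampled index $V$. The values $\mu(b_\pm)$ do not depend on this index. By Lemma A.1(iv), there are $\theta_1\asymp\varepsilon\beta$ and $\theta_2\asymp\beta^2$ such that
$$\mu(b_+)-\mu(b_-)=\theta_1Z+(\theta_2-\theta_1)\sum_{\rm cloud}y_i\mathbf c_i\ \ge\ \beta\sqrt Z\,\Big(c\,\varepsilon\sqrt Z-C(\gamma+\Phi^{-1/2})\Big).$$
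Since $\varepsilon\sqrt Z\gtrsim1$, the right side is $\gtrsim\sqrt\Phi$ for small $\gamma$ and large $\Phi$. Thus $|\mu|\gtrsim\sqrt\Phi$ on a set of measure at least $0.24$.

By (3) and Markov's inequality, with probability at least $0.99$ the event in (3) occurs on a set of measure at most $0.02$. In both Part 2 and Part 3, the failure probabilities sum to less than $0.1$. ∎

**Proof of Theorem 3.3.** Here $K(s)=(1-\Delta)s+K_{\rm ev}(s)$, where $K_{\rm ev}(s)=\frac{2\Delta}\pi s\arcsin s$ is even. Let $\varepsilon=(n\Psi)^{-1/2}$. Give each of $\pm e_*$ mass $1/(200n)$, and give the remaining mass to
$$x=\sigma\big(\sqrt{1-\delta^2-\varepsilon^2}\,e_0+\delta w_V+\varepsilon\chi e_*\big),$$
with uniform $V$ and uniform signs $\sigma,\chi$. The label is $\sigma\chi=\operatorname{sign}\langle x,e_*\rangle$.

With probability at least $0.97$, the points $\pm e_*$ are not sampled, the indices $V$ are distinct, and each of the four sign patterns occurs at least $n/5$ times. The sample is then $\delta$-separated. Keep $\lfloor n/5\rfloor$ samples of each pattern in $y'$.

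Apart from a diagonal term of size $O(\Delta\delta)$, the matrix of $K_{\rm ev}$ does not depend on the signs $\sigma$. For each value of $\chi$, the entries of $y'$ sum to zero. Hence $K_{\rm ev}[y']\lesssim n\Delta\delta$. Moreover, $\|\sum_iy_i'x_i\|^2\le n^2\varepsilon^2+n\delta^2$.

Thus $K[y']\lesssim n/\Psi$, and Lemma 4.2 gives
$$\mu(e_*)-\mu(-e_*)=2(1-\Delta)\varepsilon Z\gtrsim(1-\Delta)\sqrt{n\Psi}.$$
We conclude by (3), as in Part 2. ∎

### A.4 Isolated Nodes

In §A.4 and §A.5, $K$ is any admissible kernel, and constants depend only on its admissibility constants. Let $d(x,x')=\sqrt{1-s^2}$. Define the distance between nodes as $d$ in types I and II, and as $\|x-x'\|$ in type III. Comparing coefficients shows that $K(1)-K(s)$ is at most a constant times this distance. Let $\delta_i$ be the distance from node $i$ to the nearest other node.

**Lemma A.2.** $K[z]\gtrsim\ell^{-1}\sum_i\delta_i|z_i|^2$.

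*Proof.* First let $X_i\in\mathbb R^k$ have nearest-neighbor distances $\delta_i$, and suppose $\sum_iz_i=0$. Let $\psi$ be $(1-\|\cdot\|)_+$, normalized in $L^2(\mathbb R^k)$. Then $\|\partial_1\psi\|^2=(k+1)(k+2)/(2k)\le3k$, so $\|\psi(\cdot-X)-\psi\|^2\le\min(2,3k\|X\|^2)$. By scaling,
$$\int_0^\infty\|\psi(\cdot-X/v)-\psi(\cdot-X'/v)\|^2\,dv=c_k\|X-X'\|,\qquad0<c_k\lesssim\sqrt k .$$
For $v<\delta_i/2$, the support of $\psi(\cdot-X_i/v)$ is disjoint from the other supports. Therefore
$$-c_k\sum_{i,l}\bar z_iz_l\|X_i-X_l\|=2\int_0^\infty\Big\|\sum_iz_i\psi(\cdot-X_i/v)\Big\|^2dv\ge\sum_i\delta_i|z_i|^2 .$$

For points in any dimension, apply this to their images under a standard Gaussian matrix with $k=\lceil C\ell^2\rceil$ rows, and take expectations. Expected distances are multiplied by a common factor of at most $\sqrt k$. With probability at least $1/2$, all distances are multiplied by at least $\sqrt k/2$. Thus
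$$-\sum_{i,l}\bar z_iz_l\|X_i-X_l\|\gtrsim\ell^{-1}\sum_i\delta_i|z_i|^2 .$$

For general $z$, add the origin with coefficient $-\sum_iz_i$. This gives the same bound for the kernel $\|X\|+\|X'\|-\|X-X'\|$, with $\min(\delta_i,\|X_i\|)$ in place of $\delta_i$.

The choice $X=x$ gives the kernel $2-\sqrt{2-2s}$, which is $\lesssim K$ in type III. The choice $X=xx^\top/\sqrt2$ gives $\sqrt2-d\lesssim G$, which settles type I. For type II, multiply by the kernel $s^2$, whose diagonal is one. ∎

### A.5 Columns of the Resolvent

Fix a node $e=x_j$, and define
$$a(x)=\langle x,e\rangle,\qquad r(x)=\sqrt{1-a(x)^2},\qquad Y(x)=xx^\top-ee^\top .$$
In this section a prime denotes evaluation at $x'$. Put
$$\Gamma=r+r'-d,\qquad q=2rr'+\langle Y,Y'\rangle,\qquad T=J\Gamma .$$
These kernels vanish when an argument equals $\pm e$. Since $d^2=\|Y-Y'\|^2/2$ and $r^2=\|Y\|^2/2$, we have $q=(r+r')^2-d^2$. Expanding $\Gamma^2$ gives the key identity
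$$2(r+r')\Gamma=q+\Gamma^2.\tag{4}$$

Write $G=\langle\phi(x),\phi(x')\rangle$. Then $\Gamma=\langle\phi(x)-\phi(e),\phi(x')-\phi(e)\rangle$, so $\Gamma$ is PSD. Moreover, $r=-\langle\phi-\phi(e),\phi(e)\rangle$, and the term $s^2/2$ of $G$ contributes $\langle Y,Y'\rangle/2$ to $\Gamma$. These facts and a comparison of coefficients give
$$q\lesssim\Gamma\lesssim G\lesssim1+\Gamma,\qquad G^2\lesssim G,\qquad JK\lesssim K.\tag{5}$$
In particular,
$$\|z\|_*^2:=\big(J(1+q+\Gamma^2)\big)[z]\lesssim K[z].\tag{6}$$

In types I and II there is one *pole*, $e$, and we put $g_+=1$ and $g_+=a^2$, respectively. In type III there are two poles, $\pm e$, and we put $g_\pm=(1\pm a)/2$. Each $g_\sigma$ equals one at its own pole and zero at the other pole, if there is one. Also $g_\sigma g_\sigma'\lesssim J$.

**Lemma A.3.**

(i) If $z(g_\sigma)=0$ for every pole, then $J[z]\lesssim(Jq)[z]$ and $K[z]\lesssim T[z]$.

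(ii) If a real $u\in H$ vanishes at the poles, then $|z(u^2)|\lesssim\|u\|_H^2\|z\|_*$ for all $z$.

(iii) $\|(K-T)z\|_H\lesssim\|z\|_*$ for all $z$.

*Proof.* (i) In type I, $J[z]=0$.

In type III, $J[z]=\tilde\kappa\|z(x^\perp)\|^2$, where $x^\perp=x-ae$. Write $x^\perp=a\cdot(ax^\perp)+x^\perp\cdot r^2$. The quantities $r^2=-e^\top Ye$ and $ax^\perp=Ye+r^2e$ are bounded linear images of $Y$. So $x^\perp$ is a bounded linear image of $x\otimes Y$.

In type II, $J[z]=\kappa\|z(Y^\perp)\|^2$, where $Y^\perp=xx^\top-a^2ee^\top=Y+r^2ee^\top$. The identity $Y^\perp=a^2\cdot Y^\perp+Y^\perp\cdot r^2$ exhibits $Y^\perp$ as a bounded linear image of $xx^\top\otimes Y$.

This proves the first claim. The second follows from it, since $K\lesssim J+T$ and $Jq\lesssim T$ by (5).

(ii) Any $z$ can be made to satisfy the hypothesis of (i) by adding masses at the poles. Hence every PSD kernel $P\lesssim K$ that vanishes at the poles satisfies $P\lesssim T$. This gives $uu'\lesssim\|u\|_H^2T$ and, by (5), $JT\lesssim T$. Therefore
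$$(uu')^2\lesssim\|u\|_H^4\,(JT)\Gamma\lesssim\|u\|_H^4\,J\Gamma^2 .$$

(iii) We have $K-T=J(2-r-r')+(K-JG)$. Write $J=\langle v,v'\rangle$. The first part, applied to $z$, is $(2-r)\,v^\top z(v)-v^\top z(rv)$. Its norm is $\lesssim\|z\|_*$, because $J(1+rr')\lesssim J(1+q)\lesssim K$.

For the second part, admissibility gives
$$\|(K-JG)z\|_H^2\le\sum_{k:\,a_k>0}\frac{(a_k-b_k)^2}{a_k}\|z(x^{\otimes k})\|^2\lesssim(JS)[z],\qquad S=\sum_{k\ge0}\frac{s^{2k}}{(k+1)^{7/2}} .$$
Let $\nu_i=\|z((xx^\top)^{\otimes i}\otimes Y)\|$. Telescoping $(xx^\top)^{\otimes k}-(ee^\top)^{\otimes k}$ and applying Cauchy–Schwarz,
$$\|z((xx^\top)^{\otimes k})\|^2\le2|z(1)|^2+2k\sum_{i<k}\nu_i^2 .$$
Summing over $k$ gives $S[z]\lesssim|z(1)|^2+\sum_i(i+1)^{-3/2}\nu_i^2$. That is, $S\lesssim1+\langle Y,Y'\rangle G$, which is $\lesssim1+q+\Gamma^2$ by (5). Multiplying by $J$ finishes the proof. ∎

**Lemma A.4.** $\sum_{i\ne j}\delta_i^2|z_i|^2\lesssim\ell^3\|z\|_*^2$.

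*Proof.* Put $\tilde\delta_i=\delta_i$ in types I and II, and $\tilde\delta_i=\min(\delta_i,\|x_i+e\|)$ in type III. Then $\tilde\delta_i\le\sqrt2\,r(x_i)$ for $i\ne j$.

Add masses at the poles and apply Lemmas A.3(i) and A.2. This gives $T[z]\gtrsim\ell^{-1}\sum_{i\ne j}\tilde\delta_i|z_i|^2$ for all $z$. Taking the Schur product of this matrix inequality with $\Gamma$, whose diagonal is $2r$, yields
$$\sum_{i\ne j}\tilde\delta_i^2|z_i|^2\lesssim\ell\|z\|_*^2 .$$
This proves the lemma in types I and II. In type III it handles all $i$ with $\|x_i+e\|\ge\theta\delta_i/\ell$, where $\theta\le1/4$ is a small constant.

By the triangle inequality, at most one index $i\ne j$ remains. All other nodes are then at distance at least $\delta_i/2$ from $-e$. By Lemma A.2, the squared distance in $H$ from $K(\cdot,-e)$ to the span of their kernel sections is $\gtrsim\delta_i/\ell$. So there is a real $\psi\in H$ with
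$$\psi(-e)=1,\qquad\psi(x_l)=0\ \ (l\ne i),\qquad\|\psi\|_H^2\lesssim\ell/\delta_i .$$

The function $u=g_--\psi$ vanishes at both poles, and $\|u\|_H^2\lesssim\ell/\delta_i$. Hence $u(x_i)^2\lesssim\|u\|_H^2\|x_i+e\|\lesssim\theta$, whereas $g_-(x_i)\ge15/16$. For small $\theta$, the function $g_-^2-u^2$ is at least $1/2$ at node $i$ and is zero at every other node. Since $g_-^2=g_--r^2/4$, Lemma A.3(ii) gives
$$|z_i|\lesssim|z(g_-)|+|z(r^2)|+|z(u^2)|\lesssim(\ell/\delta_i)\|z\|_* .\qquad∎$$

**Lemma A.5.** Let $\operatorname{Re}\lambda>0$ and $M=(\mathbf K+\lambda)^{-1}$. Then
$$\|M\mathbf 1_j\|_*\lesssim\ell^{3/2},\qquad\sum_{i\ne j}|M_{ij}/M_{ii}|^2\lesssim\ell^6 .$$

*Proof.* We first record three facts. For $w\in H$, identified with its vector of nodal values,
$$\|\lambda M\|_2\le1,\qquad K[Mw]\le\|w\|_H^2,\qquad1/|M_{ii}|\lesssim\delta_i+|\lambda|.\tag{7}$$
The first is immediate. For the second, $z=Mw$ satisfies $K[z]\le\operatorname{Re}\bar z(w)\le\|w\|_HK[z]^{1/2}$.

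For the third, the numbers $1/(u+\lambda)$ with $u\ge0$ lie in one quadrant. Thus $\sqrt2|M_{ii}|\ge((\mathbf K+|\lambda|)^{-1})_{ii}$. The reciprocal of the right side is the minimum of $K[z]+|\lambda|\|z\|^2$ over $z_i=1$. Test this with $\mathbf 1_i-\mathbf 1_l$, where $l$ is the nearest other node.

*Part 1: every pole is a node.* Let the poles have indices $j_\sigma$, with $j_+=j$, and let $O$ be the set of remaining indices. Let $\mathbf T$ be the matrix of $T$ on $O$, and put $b^\sigma=(\mathbf T+\lambda)^{-1}g_\sigma|_O$.

Multiply the $i$-th equation of $(\mathbf T+\lambda)b^\sigma=g_\sigma|_O$ by $r(x_i)\bar b_i^\sigma$, sum over $i$, and take real parts. The term with $\lambda$ is nonnegative, so (4) gives
$$\tfrac14\big(J(q+\Gamma^2)\big)[b^\sigma]\le|b^\sigma(rg_\sigma)|\lesssim(Jq)[b^\sigma]^{1/2}.$$
Hence $(J(q+\Gamma^2))[b^\sigma]\lesssim1$.

The vector $z^\sigma=\sum_\chi b^\sigma(g_\chi)\mathbf 1_{j_\chi}-b^\sigma$ annihilates every $g_\chi$. By Lemma A.3(i), $\|z^\sigma\|_*\lesssim1$. By Lemma A.3(iii), the function $w^\sigma=(K-T)z^\sigma-g_\sigma$ has $\|w^\sigma\|_H\lesssim1$. Evaluating separately on $O$ and at the poles gives
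$$(\mathbf K+\lambda)z^\sigma=w^\sigma+\sum_\chi\Theta_{\chi\sigma}\mathbf 1_{j_\chi},\qquad\Theta_{\chi\sigma}=1_{\chi=\sigma}+g_\chi|_O^\top\,\lambda(\mathbf T+\lambda)^{-1}g_\sigma|_O .$$
Since $\operatorname{Re}\frac\lambda{u+\lambda}\ge0$ for $u\ge0$, the Hermitian part of $\Theta$ is at least the identity. Thus $\|\Theta^{-1}\|_2\le1$. Applying $M$ and using (6) and (7), we obtain $\|M\mathbf 1_{j_\sigma}\|_*\lesssim1$ for every pole.

*Part 2: type III in general.* Add a node $x_0=-e$, and let $\hat M$ be the resolvent for the enlarged set. By block inversion,
$$M\mathbf 1_j=\hat M\mathbf 1_j-(\hat M_{0j}/\hat M_{00})\hat M\mathbf 1_0 .$$
Part 1 bounds both columns on the right. By (7) and Lemma A.4, applied to the enlarged set,
$$|\hat M_{0j}/\hat M_{00}|\lesssim(\delta_0+|\lambda|)|\hat M_{0j}|\lesssim\ell^{3/2}.$$
This proves the first assertion.

For the second, (7) and Lemma A.4 give
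$$\sum_{i\ne j}|M_{ij}/M_{ii}|^2\lesssim\sum_{i\ne j}(\delta_i^2+|\lambda|^2)|M_{ij}|^2\lesssim\ell^6 .\qquad∎$$

### A.6 Proof of Lemma 4.3

We return to the kernel (1). We use Theorem 1 of Srebro et al. (2010) in the following form. Suppose the squared loss is at most $b$ on a class with worst-case Rademacher complexity $\mathfrak R_n$. Then, with probability at least $1-\zeta$, the expected loss of every member is at most twice its empirical loss plus $C(\mathfrak R_n^2\ln^3n+b\ln(1/\zeta)/n)$.

Apply this to the unit ball of $H$ with zero labels, where $b=L$ and $\mathfrak R_n^2\le L/n$. Integrating the tail gives a random variable $\Xi\ge0$, depending only on the inputs, such that
$$\|w\|_{L^2(\mathcal D)}^2\le\frac2n\sum_i|w(x_i)|^2+\Xi\|w\|_H^2\quad\text{for all }w\in H,\qquad\mathbb E\,\Xi\lesssim\frac{\ln^3n}n.\tag{8}$$

*Part 1: resolvents.* For $\operatorname{Re}\lambda>0$, put $u_j^\lambda(x)=\mathbf k(x)^\top(\mathbf K+\lambda)^{-1}\mathbf 1_j$. We claim that
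$$|u_j^\lambda(x)|\lesssim\frac{\ell^3}\Delta,\qquad\mathbb E|u_j^\lambda(x)|^2\lesssim\frac{\ln^5n}{\Delta^2n}.\tag{9}$$

For an admissible kernel, add $x$ as node $n+1$. In terms of the enlarged resolvent, $u_j^\lambda(x)=-M_{n+1,j}/M_{n+1,n+1}$. Lemma A.5 and exchangeability give the bounds $\ell^3$ and $\ell^6/n$. By Lemma A.1(ii), this covers case (c).

In case (b), write $x=(\bar x,1)/\sqrt2$, so that $2s-1=\langle\bar x,\bar x'\rangle$. Let $M$ be the resolvent on the $n$ samples. If $|\lambda|\ge1$, then $\|u_j^\lambda\|_H\le1$ and $\sum_i|u_j^\lambda(x_i)|^2\le4$, so (8) gives (9).

Suppose $|\lambda|<1$. By Lemma A.1(iii), $K=\Delta K_1+Q$, where $Q=K'(0)s$ is at most a constant times the polynomial $J$ of $K_1$. Put
$$z=(\Delta\mathbf K_1+\lambda)^{-1}\mathbf 1_j,\qquad w=Qz .$$
Lemma A.5, applied to $K_1$ and $\lambda/\Delta$, gives $\|w\|_H^2\le Q[z]\lesssim\ell^3/\Delta^2$. Since $(\mathbf K+\lambda)z=\mathbf 1_j+w$,
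$$u_j^\lambda=\Delta K_1z+(w-KMw).$$

The first term is the function $u_j^{\lambda/\Delta}$ of the admissible kernel $K_1$, which we have just bounded. The second term has norm at most $2\|w\|_H$ by (7). Its nodal values are $\lambda Mw$, and
$$\|\lambda Mw\|^2\le\|w\|_H^2\sup_{u\ge0}\frac{|\lambda|^2u}{|u+\lambda|^2}\le\|w\|_H^2 .$$
Now (8) completes the proof of (9).

*Part 2: passage to time $\tau$.* Let $U(\omega)=u_j^{(1+i\omega)/\tau}(x)$. The Laplace transform of $\varphi(u)$ in $\tau$ is $1/(\lambda(\lambda+u))$, so
$$u_j(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\exp(1+i\omega)}{1+i\omega}\,U(\omega)\,d\omega .$$
By Minkowski's inequality and (9), the range $|\omega|\le n^2$ contributes $O(\ln^7n/(\Delta^2n))$ in mean square.

The real and imaginary parts of $U$ are rational functions of degree at most $2n$. Unless constant, they take each value at most $2n$ times. Hence the total variation of $U$ is $\lesssim n\sup|U|\lesssim n\ell^3/\Delta$. Integration by parts bounds the contribution of $|\omega|>n^2$ by $O(\ell^3/(\Delta n))$ in absolute value. ∎

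### A.7 Proof of Theorem 3.2

Let $z_i=y_i-f_0(x_i)$ and $w=f_t-f_0$. For every unit $x$, the variable $f_0(x)$ has mean zero and variance one. Thus $\mathbb E z_i^2\le2$ conditionally on all inputs. Let $\mathcal S$ be the event that the sample is $\delta$-separated.

*The bound $\Psi$.* On $\mathcal S$, we have $d(x_i,x_l)=\|x_i-x_l\|\,\|x_i+x_l\|/2\ge\delta/\sqrt2$. By Lemma A.1, $K\gtrsim\Delta\,s\arcsin s$, and $s\arcsin s$ is admissible of type II. Lemma A.2 gives $\lambda_{\min}(\mathbf K)\gtrsim\Delta\delta/\ell$. By (2),
$$\|w\|_H^2\lesssim\ell\,\Psi\|z\|^2,\qquad\sum_iw(x_i)^2\le\|z\|^2 .$$
Hence (8) gives $\mathbb E[1_{\mathcal S}\,w(x)^2]\lesssim\Psi\ln^4n$.

*The bound $n/\Delta^2$.* On the spectrum of $\mathbf K$, we have $0\le\varphi_t(u)-\varphi(u)\le t\bar\eta^2ue^{-\tau u}$. Therefore
$$\Big\|w-\sum_jz_ju_j\Big\|_H^2\le t^2\bar\eta^4\sup_{u\ge0}\big(u^3e^{-2\tau u}\big)\|z\|^2\le\frac{\bar\eta}t\|z\|^2\le\frac{\|z\|^2}n .$$
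In cases (b) and (c), Cauchy–Schwarz and Lemma 4.3 now give
$$\mathbb E\,w(x)^2\lesssim1+n\sum_j\mathbb E\,u_j(x)^2\lesssim\frac{n\ln^7n}{\Delta^2}.$$

*Finite width.* Let $\mathcal G$ be the event $\max_l\|W_l^{(t)}\|_2\le C$. On $\mathcal G$, we have $|\mathcal N(x;W^{(t)})|\lesssim\|B\|\,\|Ax\|$, whose fourth moment is $O(m^2)$. By Cauchy–Schwarz, the failure event of Lemma 4.1 contributes $O(1/m)$ to the mean squared error on $\mathcal G$. Thus
$$\mathbb E\big[1_{\mathcal S\cap\mathcal G}R(W^{(t)})\big]\lesssim1+\mathbb E[1_{\mathcal S}\,w(x)^2].$$
Markov's inequality and $\mathbb P(\mathcal G)\ge1-m^{-4}$ conclude the proof. ∎

### A.8 Proof of Lemma 4.1

Each event below fails with probability at most $m^{-10}$. We take a union bound over layers, coordinates and pairs $x,x'$ of the $n+1$ inputs.

Let $D_l$ be the diagonal matrix of activation slopes in layer $l$. Put $p_L=B^\top$ and $p_{l-1}=W_l^\top D_lp_l$, so that $\nabla_{W_l}\mathcal N=D_lp_lh_{l-1}^\top$. Primes on $h_l$, $D_l$ and $p_l$ refer to $x'$.

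*Part 1: initialization.* We have $\|W_l\|_2\le C$ and $\|B\|\le2\sqrt m$. Given the preceding layer, the rows of $W_l$ produce i.i.d. Gaussian pairs. The function $\rho$ is Lipschitz and $\rho'$ is $\frac12$-Hölder, so Bernstein's inequality and induction give
$$\langle h_l,h_l'\rangle=\rho_l(s)+O(m^{-1/3}),\qquad\tfrac2m\operatorname{tr}(D_lD_l')=\rho'(\rho_{l-1}(s))+O(m^{-1/6}).$$
Likewise, at most $Cm^{5/6}$ coordinates of $W_lh_{l-1}$ have modulus at most $m^{-2/3}$.

For a unit vector $v$ independent of $B$, the variable $\langle p_l,v\rangle$ is conditionally a centered Gaussian with bounded variance, and so is $O(\ln m)$. In particular, $\|p_l\|_\infty\lesssim\ln m$. Similarly, $|f_0(x)|\lesssim\ln m$.

Let $\Pi$ project onto the span of $h_{l-1}$ and $h_{l-1}'$. Put $\tilde W=W_l(I-\Pi)+\hat W\Pi$, where $\hat W$ is an independent copy of $W_l$. Condition on $A$, $B$, the other layers and $W_l\Pi$. This fixes all slopes and the vectors $p_l,p_l'$, while $\tilde W$ still has i.i.d. Gaussian entries. Moreover,
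$$p_{l-1}-\tilde W^\top D_lp_l=\Pi p_{l-1}-\Pi\hat W^\top D_lp_l$$
has norm $O(\ln m)$. For $\beta_l=\langle D_lp_l,D_l'p_l'\rangle$, Bernstein's inequality therefore gives
$$\beta_L=\operatorname{tr}(D_LD_L')+O(m^{2/3}),\qquad\beta_{l-1}=\tfrac2m\operatorname{tr}(D_{l-1}D_{l-1}')\,\beta_l+O(m^{2/3}).$$
It follows that $\frac2m\langle\nabla\mathcal N(x),\nabla\mathcal N(x')\rangle=K(s)+O(m^{-1/6})$ at $W^{(0)}$.

*Part 2: perturbation.* In the ball $\|W-W^{(0)}\|_F\le m^{-1/4}$, every preactivation vector moves by $O(m^{-1/4})$. Hence $O(m^{5/6})$ slopes change in each layer. Backward induction, using the initial bound on $\|p_l\|_\infty$, shows that each $D_lp_l$ moves by $O(m^{5/12}\ln m)$.

Thus $\nabla\mathcal N$ moves by $O(\zeta\sqrt m)$, where $\zeta=m^{-1/13}$. Since $\mathcal N$ is Lipschitz in $W$ on the ball and has this gradient almost everywhere, it differs there from its linearization by an $O(\zeta\sqrt m)$-Lipschitz function.

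*Part 3: dynamics.* Let $\xi$ be the current residual vector. While the iterates stay in the ball, one GD step has length $O(\bar\eta\sqrt{n/m}\,\|\xi\|)$. It changes the output at any of the $n+1$ inputs by
$$\bar\eta\,\mathbf k(x)^\top\xi+O(\zeta\bar\eta\sqrt n\,\|\xi\|).$$
Since $\bar\eta n\le1$, the new residual is $(I-\bar\eta\mathbf K)\xi+O(\zeta\|\xi\|)$.

We have $\|I-\bar\eta\mathbf K\|_2\le1$ and $t\le m^{1/100}$. By induction, $\|\xi\|\lesssim\sqrt n\ln m$ throughout, and the total displacement is $O(t\ln m/\sqrt m)$. So the iterates stay in the ball. The residual differs from its linearized counterpart by $O(t\zeta\sqrt n\ln m)$. Summing over the steps,
$$|\mathcal N(x;W^{(t)})-f_t(x)|\lesssim t^2\zeta\ln m ,$$
and this is at most one for $m\ge Ct^{100}$. ∎
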